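# THE LEAST TRIMMED SQUARES WITH FIXED EFFECTS

Claude

*Autonomous unpublished manuscript*

## √n-consistency in short panels

The least trimmed squares are applied directly to a panel of $n$ units, each observed a fixed number $T$ of times and each with a free intercept. For regular nonrandom designs and i.i.d. disturbances with a positive density, the slopes are proved to be $\sqrt n$-consistent and asymptotically normal in three cases:

- for every $T\ge2$, if the density is log-concave;
- for every $T\ge2$, if a log-concave density is mixed with sufficiently scattered gross errors, in a proportion below the trimmed one;
- for every sufficiently large fixed $T$, if the density is absolutely continuous and strictly unimodal.

Symmetry is not assumed. The first two cases rest on a stochastic inequality for spacings. An example shows that the estimator can be inconsistent if the law of the disturbances depends on the period.

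*Keywords:* robust regression, the least trimmed squares, incidental parameters, $\sqrt n$-consistency, spacings, log-concavity

*AMS Subject Classification:* 62J05, 62F35, 62F12, 60E15

## INTRODUCTION AND NOTATIONS

Víšek [21] proved that the least trimmed squares (LTS) of Rousseeuw [16] are $\sqrt n$-consistent when the number of coefficients is fixed and the disturbances have a smooth, symmetric, strictly unimodal density $f$. His proof ends with the inequality $1-\alpha>2u_\alpha f(u_\alpha)$, where $\alpha$ is the trimmed fraction and $u_\alpha$ the trimming threshold. It says that the curvature of the retained squares outweighs the concave kinks caused by exchanging observations.

We ask whether this remains true when the number of coefficients is a fixed fraction of the sample size, as it is in the panel model

$$Y_{it}=a_i^0+x_{it}'\beta^0+e_{it},\qquad i=1,\dots,n,\quad t=1,\dots,T. \tag{1}$$

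Here $\beta^0\in R^p$, the numbers $p$ and $T\ge 2$ are fixed, and $n\to\infty$. The fixed effects $a_i^0$ are arbitrary and cannot be estimated consistently. Since Neyman and Scott [13] it has been known that estimating such parameters can ruin the estimate of the common one.

A prime denotes transposition and $|\cdot|$ the Euclidean norm or the size of a set. Let $\Pi$ be the projection of $R^T$ which subtracts the mean of the coordinates. Let $X_i$ be the $T\times p$ matrix with rows $(x_{it}-\bar x_i)'$, put $e_i=(e_{i1},\dots,e_{iT})'$, and let $e$ be a generic copy of $e_i$. We fix $\alpha\in(0,\frac12)$ and let $h$ be the integer part of $(1-\alpha)nT$.

**Definition 1.** Let $r^2_{(j)}(a,\beta)$ be the $j$th smallest of the $nT$ numbers $(Y_{it}-a_i-x_{it}'\beta)^2$. The *LTS estimator with fixed effects* $\hat\beta_n$ is any measurable minimizer over $R^p$ of

$$L_n(\beta)=\min_{a\in R^n}\sum_{j=1}^h r^2_{(j)}(a,\beta).$$

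For $r\in R^T$ and $S\subset\{1,\dots,T\}$ put $W(r,S)=\sum_{t\in S}(r_t-\bar r_S)^2$, where $\bar r_S$ is the mean over $S$. With $r_i(\beta)=e_i-X_i(\beta-\beta^0)$ we have

$$L_n(\beta)=\min\Big\{\sum_{i=1}^nW(r_i(\beta),S_i):\ \sum_{i=1}^n|S_i|=h\Big\}. \tag{2}$$

This is a minimum of finitely many nonnegative quadratic functions, so a minimizer exists.

Robust methods for (1) usually remove the fixed effects first. Bramati and Croux [5] center each unit at its median. Aquaro and Čížek [2] apply robust regression, including LTS, to first or pairwise differences and obtain asymptotic normality for fixed $T$. One bad observation spoils $T-1$ pairwise differences, whereas in Definition 1 it can be discarded on its own. The trimmed least squares of Honoré [11] (see also [6]) are a different, convex, pairwise method for censored data. In more general models, the theory of nonlinear estimators which fit the effects jointly lets $T\to\infty$ [8, 9].

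For $T=2$, Definition 1 gives LTS on the differences. For fixed $T\ge3$ we know of no earlier consistency result. The familiar symmetry argument shows that $\beta^0$ is a stationary point of the expected criterion, and for a convex loss this suffices. Here the level sets of a unit's criterion are not convex, so Anderson's inequality [1] does not apply. Indeed, Assertion 3 below shows that $\beta^0$ need not be a minimum, even for independent symmetric log-concave disturbances.

**Assumptions A.** *The $x_{it}$ are nonrandom, $\sum_{i\le n}|X_i|^4=O(n)$, and $Q_n=n^{-1}\sum_{i\le n}X_i'X_i$ tends to a regular matrix $Q$. The vectors $e_i$ are i.i.d. Their density $F$ is invariant under permutations of the coordinates, bounded away from zero on compact sets, and weakly differentiable. The functions $\nabla F(r)$ and $r'\nabla F(r)$ are integrable.*

They will be combined with one of the following.

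**Assumptions B.** *We have $e_{it}=\sigma_iz_{it}$, where the $z_{it}$ are i.i.d. with a positive log-concave density $f$. The $\sigma_i>0$ are i.i.d., independent of the $z_{it}$, and $E\sigma_1^{-1}<\infty$.*

**Assumptions C.** *The $e_{it}$ are i.i.d. with density $(1-\varepsilon)f+\varepsilon q$, where $f$ is positive and log-concave and $\varepsilon\le\alpha_1<\alpha$. The density $q$ is absolutely continuous, and its derivative $\dot q$ satisfies $\int(1+|z|)|\dot q(z)|\,dz<\infty$.*

**Assumptions D.** *The $e_{it}$ are i.i.d. with a positive, absolutely continuous density $f$ which increases strictly up to its mode and decreases strictly after it.*

**Remark 1.** Each of B, C and D implies the conditions on $F$ in A, because an absolutely continuous density with a single mode $m$ has $\int|\dot f|=2f(m)$ and $\int|z-m||\dot f(z)|\,dz=1$. Assumptions B cover normal, Laplace, logistic, Gumbel and multivariate Student disturbances. Assumptions D cover the disturbances of Assumptions A in [21], and require neither symmetry nor moments.

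The main result, Theorem 2, gives $\sqrt n$-consistency and asymptotic normality under A together with any one of the following: B; C with $\varepsilon\int|\dot q|$ small; D with $T\ge T_0(f,\alpha)$. In these cases the asymptotic bias is exactly zero although $T$ stays fixed. Corollary 1 extends the conclusion to nonconvex M-estimators when $f$ is strictly log-concave.

## THE EXPECTED CRITERION OF ONE UNIT

Charging a price $c>0$ for each discarded observation separates the units. Put

$$\rho_c(r)=\min_{a\in R}\sum_{t=1}^T\min\{(r_t-a)^2,c\}=\min_S\{W(r,S)+c(T-|S|)\}, \tag{3}$$

and $R(v,c)=E\rho_c(e+v)$ for $v\in R^T$. The aim of this section is the inequality

$$R(v,c)-R(0,c)\ge\kappa\min\{1,|\Pi v|^2\}\qquad\text{for all }v\in R^T, \tag{4}$$

with some $\kappa>0$. It takes the place of Víšek's inequality.

Let $D(r)=(r_{(2)}-r_{(1)},\dots,r_{(T)}-r_{(T-1)})$ be the vector of spacings of $r$. We call $G:R^T\to R$ a *spread* if $G=\Gamma\circ D$ with $\Gamma$ nondecreasing in each coordinate.

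**Assertion 1.** *Let $\ell$ be nonincreasing on $(-\infty,0]$ and nondecreasing on $[0,\infty)$. Then $G(r)=\inf_a\sum_t\ell(r_t-a)$ is a spread. In particular, $\rho_c$ is a spread.*

*Proof.* $G$ is invariant under permutations and common shifts, so it depends only on $D(r)$. If $D(r)\le D(\tilde r)$ coordinatewise, there is a nondecreasing 1-Lipschitz map $\theta$ of the line with $\theta(\tilde r_{(k)})=r_{(k)}$ for all $k$. For every $a$, the number $r_{(k)}-\theta(a)$ lies between $0$ and $\tilde r_{(k)}-a$. Hence $G(r)\le G(\tilde r)$. □

**Theorem 1.** (i) *Under Assumptions B, for every $v\in R^T$ the vector $D(e+\tau v)$ is stochastically nondecreasing in $\tau\ge0$.*

(ii) *Let the coordinates of $e$ be i.i.d. with a positive continuous density $f$. If $D(e+v)$ is stochastically larger than $D(e)$ for all $T$ and $v$, then $f$ is log-concave.*

*Proof.* (i) Bounded Lipschitz nondecreasing functions determine the stochastic order. So it suffices to show that $\tau\mapsto E[G(e+\tau v)-G(e)]$ is nondecreasing for every Lipschitz spread $G=\Gamma\circ D$. Conditioning on the scale, we may take $F(r)=\prod_tf(r_t)$.

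Let $\Gamma_k\ge0$ be the partial derivatives of $\Gamma$, which exist almost everywhere. Put $w_{st}(r)=\Gamma_k(D(r))$ if $r_s$ and $r_t$ have the ranks $k$ and $k+1$ in either order, and $w_{st}(r)=0$ if they are not neighbours. For almost all $r$,

$$v'\nabla G(r)=\sum_{s<t}w_{st}(r)\,(v_t-v_s)\,\mathrm{sign}(r_t-r_s). \tag{5}$$

Let $r^{st}$ be $r$ with the coordinates $s$ and $t$ exchanged. Then $w_{st}(r^{st})=w_{st}(r)$, and the derivative in $\tau$ equals

$$\int v'\nabla G(r)F(r-\tau v)\,dr=\sum_{s<t}(v_t-v_s)\int_{r_s<r_t}w_{st}(r)\big[F(r-\tau v)-F(r^{st}-\tau v)\big]dr .$$

Suppose $r_s<r_t$ and $v_s\le v_t$. The numbers $r_s-\tau v_s$ and $r_t-\tau v_t$ lie between $r_s-\tau v_t$ and $r_t-\tau v_s$, and the two pairs have the same sum. By concavity of $\log f$ the bracket is nonnegative. If $v_s\ge v_t$, it is nonpositive for the same reason. So every term of the sum is nonnegative.

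(ii) Let $Z$ have density $f$ and let $V$ be any random variable independent of $Z$. Take for $v$ a vector of i.i.d. copies of $V$ and condition on it. Every difference of two order statistics of $e+v$ (the higher minus the lower) is then stochastically larger than the same difference for $e$. Letting $T\to\infty$, any two quantiles of $Z+V$ are at least as far apart as those of $Z$. Lemma A.3 concludes the proof. □

**Remark 2.** For i.i.d. random shifts, the comparison with $\tau=0$ follows from the theory of the dispersive order [4, 7, 12]. A regression design requires an arbitrary fixed $v$. For normal $f$, part (i) also follows from comparison theorems for ranked Brownian particles [17]. The exchange of two coordinates is the classical device of [10].

We now collect some properties of $\rho_c$. It takes values in $[0,cT]$, is $2\sqrt{cT}$-Lipschitz in $r$, and is concave and $T$-Lipschitz in $c$.

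Call a set $S$ *optimal* if it attains the minimum in (3). An optimal set is nonempty and its points lie within $\sqrt c$ of their mean. All singletons give the same value, and otherwise the polynomials in (3) are distinct. Hence for almost every $r$ either there is a single optimal set, or the optimal sets are the singletons. For such $r$ put

$$k_c(r)=|S|,\qquad \psi_c(r)=\big((r_t-\bar r_S)I\{t\in S\}\big)_{t\le T}.$$

At these points $\rho$ is differentiable in $(r,c)$, with $\nabla\rho_c=2\psi_c$ and $\partial_c\rho_c=T-k_c$.

For $0\le c_1<c_2$ let $\mathcal O(c_1,c_2)$ be the open set on which $c_1<\frac12(r_1-r_2)^2<c_2$ and $(r_s-r_t)^2>4c_2$ for all other pairs. On this set

$$\rho_c(r)=c(T-2)+\min\{c,\tfrac12(r_1-r_2)^2\}\qquad\text{for }c\le c_2, \tag{6}$$

and for $c\le c_1$ only singletons are optimal.

**Lemma 1.** *Let $F$ satisfy Assumptions A.*

(i) *$R$ is twice continuously differentiable and $\partial_c^2R(0,c)<0$. Exactly one $c_\alpha>0$ solves $Ek_c(e)=(1-\alpha)T$. This part does not use permutation invariance.*

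(ii) *For all $c$ we have $\nabla R(0,c)=0$ and $\nabla^2R(0,c)=2\lambda(c)\Pi$, where*

$$\lambda(c)=-\frac1{T-1}\int\psi_c(r)'\nabla F(r)\,dr .$$

(iii) *We have $\alpha\le E\min\{1,e_{11}^2/c_\alpha\}$.*

*Proof.* (i) By dominated convergence,

$$\nabla R=2\int\psi_c(r)F(r-v)\,dr,\qquad \partial_cR=\int(T-k_c(r))F(r-v)\,dr. \tag{7}$$

Substitute $r=\sqrt c\,y$, and note that $\psi_c(\sqrt c\,y)=\sqrt c\,\psi_1(y)$ and $k_c(\sqrt c\,y)=k_1(y)$. The functions $\psi_1$ and $k_1$ are bounded. By Assumptions A, the map $(v,c)\mapsto c^{T/2}F(\sqrt c\,\cdot-v)$ is continuously differentiable with values in $L^1$. So $R\in C^2$.

By concavity, $k_c(r)$ is nondecreasing in $c$. For $c<\tilde c<2c$, (6) and the local lower bound on $F$ give

$$E[k_{\tilde c}(e)-k_c(e)]\ge P(e\in\mathcal O(c,\tilde c))\ge \mathrm{const}(c)\,(\tilde c-c).$$

Thus $\partial_c^2R(0,c)<0$. Finally, $Ek_c(e)$ tends to $1$ as $c\to0$ and to $T$ as $c\to\infty$, while $1<(1-\alpha)T<T$.

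(ii) $R(\cdot,c)$ is invariant under permutations and common shifts. Hence its gradient at $0$ vanishes and its Hessian is a multiple of $\Pi$. The trace of the Hessian is obtained by differentiating (7).

(iii) Take expectations in $c(T-k_c(e_1))\le\rho_c(e_1)\le\sum_t\min\{e_{1t}^2,c\}$. □

**Lemma 2.** *Under Assumptions B, (4) holds with one $\kappa>0$ for all $c$ in any given compact subinterval of $(0,\infty)$.*

*Proof.* The function $\varphi=-\dot f/f$ is nondecreasing and not constant. Write $e=\sigma z$. For every Lipschitz spread $G$, formula (5) gives

$$-\int\nabla G'\,\nabla F\,dr=E\Big\{\sigma^{-1}\sum_{k<T}\Gamma_k(D(e))\big[\varphi(z_{(k+1)})-\varphi(z_{(k)})\big]\Big\}, \tag{8}$$

and all terms on the right are nonnegative.

Take $G=\rho_c$ and a point $z^*$ in the support of the measure $d\varphi$. The event $\{z_1<z^*<z_2,\ e\in\mathcal O(0,c)\}$ has positive probability. On it the first two coordinates are neighbours and $\varphi(z_2)>\varphi(z_1)$. By (6), the corresponding $\Gamma_k$ equals $\sigma(z_2-z_1)>0$. Hence $\lambda(c)>0$.

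Lemma 1 and Taylor's formula now give (4) for $|\Pi v|\le\eta$, with $\kappa$ and $\eta$ uniform over the interval. By Assertion 1 and Theorem 1, $R(\cdot,c)$ is nondecreasing along every ray from $0$. This extends (4) to all $v$, with a smaller $\kappa$. □

**Lemma 3.** *There is $\delta_0=\delta_0(f,T,\alpha,\alpha_1)>0$ such that under Assumptions C with $\varepsilon\int|\dot q|\le\delta_0$, (4) holds for $c=c_\alpha$.*

*Proof.* In this proof constants depend only on $f,T,\alpha,\alpha_1$. Take $\delta_0\le1$. Since $\sup q\le\int|\dot q|$, the density of $e_{11}$ is at most $\sup f+1$. If $k_c\ge2$, two coordinates are within $2\sqrt c$ of each other, so $Ek_c\le1+C\sqrt c$. This bounds $c_\alpha$ from below. Lemma 1 (iii) gives $\alpha-\alpha_1\le\int\min\{1,z^2/c_\alpha\}f(z)\,dz$, which bounds it from above. Put $c=c_\alpha$.

Let $B$ be the set of periods with a gross error. It has probability $\pi_B=\varepsilon^{|B|}(1-\varepsilon)^{T-|B|}$, and given $B$ the vector $e$ has a product density $F_B$. Let $\rho^B(r)$ be $c|B|$ plus the function (3) computed from the coordinates outside $B$. If $B$ contains all periods, put $\rho^B=c(T-1)$. Define

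$$R^*(v)=\sum_B\pi_B\int\rho^B(r)F_B(r-v)\,dr .$$

By Theorem 1 every term is smallest at $v=0$. Lemma 2, applied to the term $B=\emptyset$, gives

$$R^*(v)-R^*(0)\ge2^{-T}\kappa\min\{1,|\Pi v|^2\}. \tag{9}$$

The difference $\rho_c-\rho^B$ and its gradient are bounded. They vanish outside the set $N_B$ on which some coordinate in $B$ is within $2\sqrt c$ of another coordinate. Integrating over that coordinate first, we find, uniformly in $v$ and for $t\notin B$,

$$\int_{N_B}F_B(r-v)\,dr+\int_{N_B}|\partial_tF_B(r-v)|\,dr\le C\sup q .$$

For $t\in B$ the second integral is at most $\int|\dot q|$. Moreover $\sum_{B\ne\emptyset}\pi_B\le T\varepsilon$.

It follows that $H=R(\cdot,c)-R^*$ and its second derivatives are bounded by $C\delta_0$ on $R^T$. The function $H$ is invariant under permutations and common shifts, so $\nabla H(0)=0$. Therefore

$$|H(v)-H(0)|\le C\delta_0\min\{1,|\Pi v|^2\}.$$

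For small $\delta_0$, this and (9) imply (4). □

**Lemma 4.** *Under Assumptions D there is $T_0=T_0(f,\alpha)$ such that (4) holds for $c=c_\alpha$ whenever $T\ge T_0$.*

*Proof.* In this proof constants depend only on $f$ and $\alpha$, and $e_1,\dots,e_T$ denote the coordinates of $e$.

An optimal set lies in an interval of length $2\sqrt c$. The Dvoretzky–Kiefer–Wolfowitz inequality therefore gives $Ek_c\le2T\sqrt c\,\sup f+C\sqrt T$. Together with Lemma 1 (iii), this confines $c_\alpha$, for large $T$, to a fixed compact interval $J\subset(0,\infty)$. All estimates below are uniform in $c\in J$.

*Step 1: one observation.* Put $u=\sqrt c$, $\ell(z)=\min\{z^2,c\}$ and $g(y)=E\ell(e_1+y)$. Then

$$\dot g(-a)=2\int_0^uz[f(a+z)-f(a-z)]\,dz,$$

$$\ddot g(-a)=2\Big[\int_{a-u}^{a+u}f-uf(a+u)-uf(a-u)\Big].$$

If $\dot g(-a)=0$, then $f(a+z)=f(a-z)$ for some $z\in(0,u)$. The mode lies between these two points, so $f(a)>f(a\pm u)$. By unimodality, $f>f(a+u)$ on $[a,a+u)$ and $f>f(a-u)$ on $(a-u,a]$. Hence $\ddot g(-a)>0$, which is Víšek's inequality without symmetry.

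Since $g<c$ and $g(\pm\infty)=c$, the function $g$ has exactly one stationary point. It is a nondegenerate minimum and depends continuously on $c$. A common shift of the disturbances does not change $R$, so we place this minimum at $0$. There are then $\kappa_1>0$ and $\eta\in(0,1]$ with

$$g(y)-g(0)\ge\kappa_1\min\{1,y^2\}\ \text{ for all }y,\qquad \ddot g\ge\kappa_1\ \text{ on }[-\eta,\eta]. \tag{10}$$

*Step 2: localization.* By Lemma A.1, for every $v$,

$$E\sup_a\Big|\sum_t[\ell(e_t+v_t-a)-g(v_t-a)]\Big|\le C\sqrt T. \tag{11}$$

So $R(v,c)\ge\inf_a\sum_tg(v_t-a)-C\sqrt T$, while $R(0,c)\le Tg(0)$. We need only consider $v$ with $R(v,c)\le R(0,c)+1$. By (10), after a common shift of its coordinates such a $v$ belongs to

$$\mathcal V=\Big\{v:\sum_t\min\{1,v_t^2\}\le C_1\sqrt T\Big\}.$$

*Step 3: leaving two observations out.* Fix $v\in\mathcal V$ and $s\neq t$. Let $R_{st}(x,y)$ be $R(v,c)$ with $(v_s,v_t)$ replaced by $(x,y)$. We claim that for a suitable number $m$, not depending on $(x,y)$,

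$$R_{st}(x,y)-g(x)-g(y)-m\ \text{ and its second derivatives tend to }0 \tag{12}$$

as $T\to\infty$, uniformly in $(x,y)\in R^2$, $v\in\mathcal V$, $s$ and $t$.

Put $A(a)=\sum_{j\ne s,t}\ell(e_j+v_j-a)$ and

$$\mathcal A=\{a:A(a)\le\min A+2c\},\qquad a^*=\sup_{a\in\mathcal A}\min\{1,|a|\}.$$

The function $g$ is bounded and Lipschitz, and $\sum_j\min\{1,|v_j|\}\le CT^{3/4}$ on $\mathcal V$. With (11) for the remaining $T-2$ coordinates, this gives

$$E\sup_a|A(a)-(T-2)g(-a)|\le CT^{3/4}.$$

Every $a\in\mathcal A$ has $A(a)\le A(0)+2c$, so (10) yields $E(a^*)^2\le CT^{-1/4}$.

Whatever values $\xi,\zeta$ the coordinates $s,t$ take, every minimizing intercept $\hat a$ in (3) lies in $\mathcal A$. Therefore $\rho_c$ differs from $\min A+\ell(\xi)+\ell(\zeta)$ by at most $Ca^*$. This proves the first half of (12), with $m=E\min A$.

Let $\chi(z)=zI\{|z|\le u\}$. The $t$th coordinate of $\psi_c$ equals $\chi(\zeta-\hat a)$ almost everywhere. Hence

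$$\partial_yR_{st}(x,y)-\dot g(y)=2\iint b(\xi,\zeta)f(\xi-x)f(\zeta-y)\,d\xi\,d\zeta,$$

where $b(\xi,\zeta)=E\chi(\zeta-\hat a)-\chi(\zeta)$ and the expectation is over the other coordinates. We always have $|b|\le2u$. If $\delta\in(0,1)$ and $\zeta$ is farther than $\delta$ from $\pm u$, then $|b|\le\delta+2uP(a^*>\delta)$.

One more differentiation replaces one factor $f$ by $-\dot f$. Since $f$ and $\dot f$ are integrable, the excluded values of $\zeta$, a set of length at most $4\delta$, contribute an amount which tends to zero with $\delta$, uniformly in $(x,y)$. Letting $T\to\infty$ and then $\delta\to0$, and exchanging the roles of $x$ and $y$, completes the proof of (12).

*Step 4: conclusion.* Let $T$ be large and put

$$\mathcal V_0=\{v:\max_t|v_t|\le\eta,\ |v|^2\le C_1\sqrt T\}\subset\mathcal V .$$

For $v\in\mathcal V_0$, (10) and (12) show that the Hessian of $R_{st}$ is at least $\kappa_1/2$ times the identity on $[-\eta,\eta]^2$. Also $R_{st}(x,y)=R_{st}(y,x)$. Comparing its gradients at $(v_s,v_t)$ and $(v_t,v_s)$ gives

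$$(v_s-v_t)\big(\partial_sR(v,c)-\partial_tR(v,c)\big)\ge\tfrac12\kappa_1(v_s-v_t)^2 .$$

Summing over all pairs, we obtain $(\Pi v)'\nabla R(v,c)\ge\frac12\kappa_1|\Pi v|^2$. The set $\mathcal V_0$ is convex and permutation invariant, so it contains the segment from $v-\Pi v$ to $v$. Integration along this segment gives

$$R(v,c)-R(0,c)\ge\tfrac14\kappa_1|\Pi v|^2\qquad\text{on }\mathcal V_0.$$

If $v\in\mathcal V\setminus\mathcal V_0$, replace the coordinates with $|v_t|>\eta$ by zero, one at a time. We stay in $\mathcal V$ and end in $\mathcal V_0$. By (10) and (12) each replacement lowers $R$ by at least $\kappa_1\eta^2/2$. Hence $R(v,c)\ge R(0,c)+\kappa_1\eta^2/2$. □

## √n-CONSISTENCY IN THE PRESENCE OF FIXED EFFECTS

Put

$$\Lambda_n(\beta,c)=\sum_{i=1}^n\rho_c(r_i(\beta))-c(nT-h).$$

By (2) and (3),

$$L_n(\beta)\ge\Lambda_n(\beta,c)\qquad\text{for all }\beta\text{ and all }c>0. \tag{13}$$

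Equality may fail even for the best $c$, because a unit can gain several observations at once. Gaps of this kind in separable problems are known to stay bounded [3]. We need a gap which tends to zero.

**Assertion 2.** *Let $\hat c>0$ maximize $\Lambda_n(\beta,\cdot)$ and let $\hat c\le c_1<c_2$. If at least $T$ of the vectors $r_i(\beta)$ lie in $\mathcal O(c_1,c_2)$, then*

$$L_n(\beta)\le\Lambda_n(\beta,\hat c)+T(c_2-\hat c).$$

*Proof.* Let $k_i^-$ and $k_i^+$ be the smallest and the largest size of a set which is optimal for $r_i(\beta)$ at $\hat c$. The left and right derivatives of $\Lambda_n(\beta,\cdot)$ at $\hat c$ are $h-\sum k_i^-\ge0$ and $h-\sum k_i^+\le0$. Switching the units one at a time from $k_i^-$ to $k_i^+$, we find optimal sets of total size $h-m$ with $0\le m<T$.

In the units lying in $\mathcal O(c_1,c_2)$ these sets are singletons. Replace $m$ of them by $\{1,2\}$. The total size becomes $h$, and each replacement raises $W(r_i,S_i)+\hat c(T-|S_i|)$ by at most $c_2-\hat c$. Now use (2). □

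**Theorem 2.** *Let $\alpha\in(0,\frac12)$ and $T\ge2$ be fixed. Let Assumptions A hold, together with one of the following:*

(i) *Assumptions B;*

(ii) *Assumptions C and $\varepsilon\int|\dot q|\le\delta_0(f,T,\alpha,\alpha_1)$;*

(iii) *Assumptions D and $T\ge T_0(f,\alpha)$.*

*Put $\psi=\psi_{c_\alpha}$, $\lambda=\lambda(c_\alpha)$ and $\omega^2=E|\psi(e)|^2/(T-1)$. Then $\lambda>0$ and, as $n\to\infty$,*

$$\sqrt n\,(\hat\beta_n-\beta^0)=\frac1\lambda\,Q^{-1}\frac1{\sqrt n}\sum_{i=1}^nX_i'\psi(e_i)+o_p(1). \tag{14}$$

*In particular, $\sqrt n(\hat\beta_n-\beta^0)$ converges in distribution to $\mathcal N(0,\omega^2\lambda^{-2}Q^{-1})$.*

*Proof.* We may take $\beta^0=0$. By Lemmas 2, 3 and 4, (4) holds for $c=c_\alpha$, and so $\lambda\ge\kappa>0$. Note that $\max_{i\le n}|X_i|=O(n^{1/4})$. Put $\mu=-\partial_c^2R(0,c_\alpha)>0$ and

$$U_n=n^{-1/2}\sum_iX_i'\psi(e_i),\qquad V_n=n^{-1/2}\Big(h-\sum_ik_{c_\alpha}(e_i)\Big).$$

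The vector $\psi(e)$ is bounded and exchangeable, and its coordinates sum to zero. It therefore has mean zero and covariance $\omega^2\Pi$. By Lindeberg's theorem, $U_n$ converges in distribution to $\mathcal N(0,\omega^2Q)$. By the definition of $c_\alpha$, $V_n=O_p(1)$.

*Step 1: expansion of $\Lambda_n$.* Fix $b\in R^p$ and $w\in R$. Define the remainder

$$\xi_i=\rho_{c_\alpha+w/\sqrt n}\Big(e_i-\frac{X_ib}{\sqrt n}\Big)-\rho_{c_\alpha}(e_i)+\frac{2b'X_i'\psi(e_i)}{\sqrt n}-\frac{w\,(T-k_{c_\alpha}(e_i))}{\sqrt n}.$$

The numbers $d_i=(|X_ib|+|w|)/\sqrt n$ satisfy $\max d_i\to0$ and $\sum d_i^2=O(1)$. The function $\rho$ is Lipschitz for $c$ near $c_\alpha$ and almost surely differentiable at $(e_i,c_\alpha)$. Dominated convergence gives $E\xi_i^2=o(d_i^2)$ uniformly in $i$, so the variance of $\sum\xi_i$ tends to zero.

The mixed derivative $\partial_c\nabla R(0,c)$ vanishes by Lemma 1 (ii). Taylor's formula then gives $\sum E\xi_i\to\lambda b'Qb-\frac12\mu w^2$. Hence

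$$\Lambda_n\Big(\frac b{\sqrt n},c_\alpha+\frac w{\sqrt n}\Big)-\Lambda_n(0,c_\alpha)=-2b'U_n+\lambda b'Qb+wV_n-\tfrac12\mu w^2+o_p(1). \tag{15}$$

*Step 2: expansion of $L_n$.* Keep $b$ fixed. The left side of (15) is concave in $w$, so by Lemma A.2 the remainder is uniform for bounded $w$. Since $V_n=O_p(1)$ and $\mu>0$, concavity shows that with probability tending to one $\Lambda_n(b/\sqrt n,\cdot)$ has a maximizer $\hat c$, and $\sqrt n(\hat c-c_\alpha)=V_n/\mu+o_p(1)$.

Fix $\eta>0$ and a closed ball inside $\mathcal O(c_\alpha+\eta,c_\alpha+2\eta)$. A positive fraction of the $e_i$ fall in this ball, and $\max_i|X_ib|/\sqrt n\to0$. So with probability tending to one Assertion 2 applies and bounds the gap in (13) at $\hat c$ by $3T\eta$. As $\eta$ is arbitrary,

$$L_n(b/\sqrt n)-\Lambda_n(0,c_\alpha)=-2b'U_n+\lambda b'Qb+\frac{V_n^2}{2\mu}+o_p(1). \tag{16}$$

Subtracting the case $b=0$, we get

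$$L_n(b/\sqrt n)-L_n(0)=-2b'U_n+\lambda b'Qb+o_p(1). \tag{17}$$

Each function $r\mapsto W(r,S)-|r|^2$ is concave. By (2), $b\mapsto L_n(b/\sqrt n)-b'Q_nb$ is concave as well. Lemma A.2 shows that (17) holds uniformly for bounded $b$.

*Step 3: the rate.* Put $\Delta_n(\beta)=\Lambda_n(\beta,c_\alpha)-\Lambda_n(0,c_\alpha)$. By (13), the definition of $\hat\beta_n$ and (16),

$$\Delta_n(\hat\beta_n)\le L_n(0)-\Lambda_n(0,c_\alpha)=O_p(1). \tag{18}$$

Since $\min\{1,z\}\ge z-z^2$ for $z\ge0$, we have

$$n^{-1}\sum_i\min\{1,|X_i\beta|^2\}\ge\beta'Q_n\beta-C|\beta|^4 .$$

The left side is nondecreasing along rays. So (4) yields $\kappa_2>0$ such that, for large $n$,

$$E\Delta_n(\beta)\ge\kappa_2\,n\min\{1,|\beta|^2\}\qquad\text{for all }\beta\in R^p. \tag{19}$$

For each $S$, the functions $(e,X)\mapsto W(e-X\beta,S)+c_\alpha(T-|S|)$, $\beta\in R^p$, lie in a finite-dimensional vector space. Hence Lemma A.1 applies to the functions $\rho_{c_\alpha}(e-X\beta)-\rho_{c_\alpha}(e)$. For $|\beta|\le\delta$ they have the envelope $C\min\{1,\delta|X|\}$. Thus for $0<\delta\le\infty$,

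$$E\sup_{|\beta|\le\delta}|\Delta_n(\beta)-E\Delta_n(\beta)|\le C\sqrt n\,\min\{1,\delta\}. \tag{20}$$

Let $1\le M\le\sqrt n$. Cover $\{|\beta|>M/\sqrt n\}$ by the set $\{|\beta|>1\}$ and the shells $2^jM<\sqrt n|\beta|\le2^{j+1}M$ with $j\ge0$ and $2^jM\le\sqrt n$. By (19), (20) and Markov's inequality,

$$P\Big(\inf_{|\beta|>M/\sqrt n}\Delta_n(\beta)\le\tfrac12\kappa_2M^2\Big)\le\frac C{\sqrt n}+\sum_{j\ge0}\frac{C\,2^{j}M}{4^jM^2}\le\frac {3C}M .$$

With (18), this proves $\sqrt n\,\hat\beta_n=O_p(1)$.

*Step 4: the representation.* Put $\hat b=\sqrt n\,\hat\beta_n$ and $b^*=\lambda^{-1}Q^{-1}U_n$. Both are $O_p(1)$, so the uniform version of (17) gives

$$0\ge L_n(\hat b/\sqrt n)-L_n(b^*/\sqrt n)=\lambda(\hat b-b^*)'Q(\hat b-b^*)+o_p(1).$$

This proves (14). □

**Remark 3.** Case (ii) contains the mixture $(1-\varepsilon)\mathcal N(0,1)+\varepsilon\mathcal N(m,s^2)$ for every $\varepsilon<\alpha$, every $m$ and all $s\ge s_0(T,\alpha,\varepsilon)$.

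For i.i.d. $\mathcal N(0,\sigma^2)$ disturbances, the identity $\psi(r)'r=|\psi(r)|^2$ gives $\lambda=\omega^2/\sigma^2$. The limiting covariance is then $\sigma^2\lambda^{-1}Q^{-1}$, so $\lambda$ is the efficiency relative to the within-unit least squares.

Theorem 1 is not tied to trimming, as the next statement shows.

**Corollary 1.** *Let Assumptions B hold with $\log f$ strictly concave, and let $T\ge2$ be fixed. Let the $X_i$ be i.i.d. and independent of the disturbances, with $E|X_1|^2<\infty$ and $EX_1'X_1$ regular. Let $\ell$ be Lipschitz and as in Assertion 1, with $\ell(z)>\ell(0)$ for $z\neq0$. Let $K$ be a compact set with $\beta^0$ in its interior. Then any measurable minimizer over $K$ of*

$$\inf_{a\in R^n}\sum_{i,t}\ell(Y_{it}-a_i-x_{it}'\beta)$$

*is $\sqrt n$-consistent and asymptotically normal with mean zero.*

This covers, for instance, Tukey's biweight and the Student likelihood with a fixed scale.

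*Proof.* The criterion equals $\sum_iG(r_i(\beta))$, where $G$ is a nonconstant Lipschitz spread. As in Lemma 1, the function $R_G(v)=E[G(e+v)-G(e)]$ has bounded continuous second derivatives, zero gradient at $0$, and Hessian $2\lambda_G\Pi$ there.

Some $\Gamma_k$ is positive on a set of positive measure, and $\varphi$ is strictly increasing. So (8) gives $\lambda_G>0$. By the proof of Theorem 1, $R_G$ is nondecreasing along rays, and hence positive whenever $\Pi v\ne0$.

Thus $\beta\mapsto ER_G(-X_1(\beta-\beta^0))$ has its unique minimum at $\beta^0$, with the regular Hessian $2\lambda_GEX_1'X_1$. The summands are Lipschitz in $\beta$ with a square integrable constant, and almost surely differentiable at $\beta^0$. These are the hypotheses of the standard consistency and normality theorems for M-estimators [19, Theorems 5.7 and 5.23, Example 19.8]. □

Finally we show that symmetry and log-concavity cannot replace the equality of the laws within a unit.

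**Assertion 3.** *Let $T=3$, $p=1$, $x_{i1}=1$ and $x_{i2}=x_{i3}=0$. There are $\alpha\in(0,\frac12)$, $\eta>0$ and positive, smooth, symmetric, log-concave densities $f_1,f_2$ with the following property. If the $e_{it}$ are independent, $e_{i1}$ has density $f_1$, and $e_{i2},e_{i3}$ have density $f_2$, then*

$$P(|\hat\beta_n-\beta^0|>\eta)\to1 .$$

*Proof.* Start with $e=(0,Z_2,Z_3)'$, where $Z_2,Z_3$ are independent and uniform on $[-\frac32,\frac32]$. Write $R(\delta,c)$ for the value of $R$ at $v=(\delta,0,0)'$. Put $\gamma(d)=(c-d^2/2)_+$ and

$$J(r)=2c-\rho_c(r)-\sum_{s<t}\gamma(r_s-r_t).$$

If the range of $r$ exceeds $2\sqrt c$, the full set is not optimal, and $J(r)=-\min\{\gamma(D_1(r)),\gamma(D_2(r))\}$. In particular $J$ vanishes when the range exceeds $2\sqrt{2c}$. For $s>2\sqrt c$ it follows that

$$H(s):=-\iint_{\max\{y,z\}>s}J(0,y,z)\,dy\,dz=4\int_s^\infty\!\!\int_{z/2}^\infty\gamma(y)\,dy\,dz .$$

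Thus $\ddot H(s)=2\gamma(s/2)>0$ on $(2\sqrt c,2\sqrt{2c})$.

For $(\delta,c)$ near $(0,\frac12)$, this interval contains $\frac32\pm\delta$. The expectations of the pair terms $\gamma(r_s-r_t)$ then do not depend on $\delta$. Since $J$ is even and invariant under common shifts,

$$R(\delta,c)=\mathrm{const}(c)-\tfrac19\big[H(\tfrac32-\delta)+H(\tfrac32+\delta)\big]<R(0,c)\qquad\text{for }\delta\ne0. \tag{21}$$

Define $\alpha$ by $Ek_{1/2}(e)=3(1-\alpha)$. We have $k_{1/2}\ge2$ whenever $|Z_2|<1$, and $k_{1/2}<3$ with positive probability. So $0<\alpha\le\frac49$. Put

$$\mathcal L(\delta)=\sup_{c>0}\{R(\delta,c)-3\alpha c\}.$$

The function $Ek_c(e)$ is strictly increasing near $\frac12$: when $Z_3<-1.2$ and $Z_2$ is near $1$, $k_c$ jumps at $c=Z_2^2/2$. Hence for $\delta=0$ the supremum is attained only at $c=\frac12$. By concavity, for small $\delta$ it is attained near $\frac12$. So (21) gives some $\delta\ne0$ with $\mathcal L(\delta)<\mathcal L(0)$.

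Now add independent $\mathcal N(0,\zeta^2)$ variables to the three coordinates. Their densities acquire all the required properties. The function $R$ changes by at most $C\zeta\sqrt c$, and the suprema are attained in a bounded range of $c$. Thus $\mathcal L(\delta)<\mathcal L(0)$ persists for small $\zeta$.

For the smoothed law, Lemma 1 (i) applied to $e+(\delta,0,0)'$ shows that $R(\delta,c)-3\alpha c$ has a unique maximizer. The law of large numbers, Lemma A.2 and Assertion 2 give $n^{-1}L_n(\beta^0-\delta)\to\mathcal L(\delta)$ in probability. On the other hand, (13) with $c=c_\alpha$ and the Lipschitz property of $\rho_c$ give

$$\inf_{|\beta-\beta^0|\le\eta}n^{-1}L_n(\beta)\ge\mathcal L(0)-C\eta-o_p(1).$$

It remains to take $\eta$ small. □

**Remark 4.** The constants $\delta_0$ and $T_0$ have not been evaluated. We do not know whether $T_0$ can always be taken equal to 2. For general unimodal densities and $3\le T<T_0$, the proof of Theorem 2 reduces the question to inequality (4). Theorem 1 (ii) shows that a comparison of all the spacings cannot settle it for every $T$.

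## APPENDIX

The following known results were used.

**Lemma A.1.** *Let $Z_1,\dots,Z_n$ be independent, not necessarily identically distributed. Let $\{m_\theta\}$ be a VC-subgraph class with envelope $M$, continuous in a Euclidean parameter $\theta$. Then*

$$E\sup_\theta\Big|\sum_i[m_\theta(Z_i)-Em_\theta(Z_i)]\Big|\le C\Big(\sum_iEM^2(Z_i)\Big)^{1/2},$$

*where $C$ depends only on the VC index. Subsets of finite-dimensional spaces of functions are VC-subgraph classes. This property is preserved by minima of finitely many classes and by adding a fixed function.*

See [14, Sections 4 and 7] and [20, Section 2.6].

**Lemma A.2.** *If random concave functions on an open convex subset of a Euclidean space converge in probability at each point to a finite nonrandom function, then they converge in probability uniformly on compact subsets.*

See [15].

**Lemma A.3.** *Let $Z$ have a positive continuous density. Suppose that for every $V$ independent of $Z$, any two quantiles of $Z+V$ are at least as far apart as the corresponding quantiles of $Z$. Then the density of $Z$ is log-concave.*

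See [7] or [18, Theorem 3.B.7].
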